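\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumptions}{Assumptions}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\CC}{\overline{\mathbb C}_+}
\newcommand{\Dp}{\mathcal D_\perp}

\begin{document}

\title{A sharp damping threshold for the static stability criterion of passive inverters coupled by dynamic lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For lossless grids with static lines and passive voltage-droop inverters, Ba\v{c}i\'{c} et al.\ showed that small-signal stability is decided by the definiteness of one static matrix $\Xi$.
We extend this criterion to lossy and dynamic lines.
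We allow any reciprocal, internally stable network with a proper rational admittance, any operating point, and heterogeneous inverters that are passive after a loop shift, with prescribed lower bounds on their damping.
From the network and these bounds we construct a real symmetric damping matrix.
If it is positive semi-definite at every nonzero frequency, the static criterion is necessary and sufficient for every admissible choice of inverters.
Otherwise, some admissible inverters destabilize the grid.
For a uniform $R/X$ ratio, no shunts, and droop control aligned with the lines, the condition is a single Laplacian inequality.
Radial grids with arbitrary positive $R/X$ ratios are covered when the droop laws are matched to the lines and a local damping bound holds.
Finally, a connected, shuntless and purely inductive grid of $n$ passive voltage-droop inverters has exactly $2(n-1)$ more unstable modes than its static model.
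\end{abstract}

\section{Introduction}

Grid-forming inverters can adjust their voltage within a few cycles, which is also the time scale on which line currents settle.
Their controls can therefore interact with the electromagnetic dynamics of the network, and an operating point that is stable in a load-flow model may be unstable in reality~\cite{vorobev,gross19}.
Many inverters are also connected to feeders whose resistance is neither small nor uniform.

Ba\v{c}i\'{c} et al.~\cite{bacic} recently obtained an exact stability criterion in the absence of both effects.
Their Theorem~1 concerns a lossless static network and devices that are output-strictly passive once their voltage droop is shifted to the network side.
Such a grid is stable if and only if a matrix $\Xi$, the load-flow Jacobian plus the inverse droop gains, is positive definite apart from the uniform phase shift.
No other device data are needed.
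It is natural to ask on which physical networks a criterion of this kind can be trusted.

We answer this question for all reciprocal, internally stable networks with a proper rational admittance.
We keep the passivity hypothesis of~\cite{bacic}, record a lower bound $d_i$ on the damping of each device, and allow each device its own rotation of active and reactive power.
These data define a real symmetric matrix $\Theta(\omega)$ that does not depend on the operating angles.
Theorem~\ref{thm:main} establishes a dichotomy.
If $\Theta(\omega)\succeq0$ for all $\omega\ne0$, then $\Xi$ gives the exact number of unstable modes for every admissible choice of devices.
If not, admissible devices with at most two filter states each make the grid unstable, whatever $\Xi$ is.
Theorem~1 of~\cite{bacic} is a special case in which $\Theta$ vanishes identically.
When the condition on $\Theta$ fails, particular devices may of course still yield a stable grid.

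Section~\ref{sec:lit} places the result in the literature, and Section~\ref{sec:problem} sets up the model.
Section~\ref{sec:main} proves the dichotomy and treats uniform, lossless and nonuniform lines.
Section~\ref{sec:local} derives local certificates, and Section~\ref{sec:examples} applies the theory to droop control.

\section{Literature Review}\label{sec:lit}

Existing exact criteria either neglect line dynamics or restrict the devices strongly, see Table~\ref{tab:lit}.
The criteria of Nishino et al.~\cite{nishino}, Ba\v{c}i\'{c} et al.~\cite{bacic} and Ginzburg-Ganz et al.~\cite{ginzburg} require a lossless static network.
Gorbunov et al.~\cite{gorbunov22} include line dynamics, for droop inverters with a common droop ratio and a common $R/X$ ratio.
Gro{\ss}~\cite{gross22} gives separate necessary and sufficient conditions for frequency dynamics at a flat operating point.

\begin{table*}[t]
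\centering
\caption{Scope of exact small-signal stability criteria.}
\label{tab:lit}
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline\hline
Reference & Devices & Network & Criterion\\
\hline
\cite{gorbunov22} & droop, common droop ratio & dynamic, uniform $R/X$ & bound on a Laplacian eigenvalue\\
\cite{nishino} & specific machine and inverter models & static, lossless & one static matrix\\
\cite{ginzburg} & swing equations & static, lossless, constant-power loads & one static matrix\\
\cite{bacic} & passive after loop shift & static, lossless & $\Xi$\\
Here & passive after loop shift, damping above $d_i$ & dynamic, reciprocal, internally stable & $\Xi$ if $\Theta\succeq0$; otherwise unstable for some devices\\
\hline\hline
\end{tabular}
\end{table*}

Sufficient conditions with line dynamics are more plentiful.
Vorobev et al.~\cite{vorobev} showed that, at low frequency, the lines act as a negative damping of Laplacian form.
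H\"aberle et al.~\cite{haberle} offset the lack of passivity of the lines by a dynamic loop shift, assuming small angle differences and a small uniform $R/X$ ratio.
Saba and Gro{\ss}~\cite{saba} treat heterogeneous frequency dynamics.
Further decentralized certificates are developed in~\cite{huang24,gorbunov26,hallinan,huang26}.
These works aim to guarantee stability from local data, whereas we ask when a static matrix gives the exact stability boundary.

Several of our tools are borrowed.
The droop loop shift is due to Niehues et al.~\cite{niehues}, and the rotation of powers by a common line angle is standard~\cite{brabandere,depersis,niehues}.
Our counting lemma adapts the homotopy of~\cite{bacic}, which is in the spirit of the Kelvin--Tait--Chetaev theorem, and combines it with the split into phase and gain conditions used in~\cite{huang24}.
Trading excess passivity of the devices against a shortage in the network is classical, see~\cite{haberle}.
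Our converse is modeled on Youla's theorem~\cite{youla} that, for a reciprocal multiport, stability under all uncoupled passive terminations amounts to passivity.
A loaded grid is not reciprocal in power-phase coordinates.
The step that makes the idea work here is that one of its two complex sequence components is reciprocal after a change of phases, and that the coupling to the other component can be cancelled by the inertia of each device.
That losses obstruct passivity arguments for synchronous generators is known from~\cite{ishizaki}.

\section{Problem Statement}\label{sec:problem}

We write $\Herm G=(G+G^H)/2$, $\mathbb C_+=\{s:\Re s>0\}$, and $\nu(G)$ for the number of negative eigenvalues of a Hermitian matrix $G$.
Real parts, imaginary parts and conjugates of matrices are taken entrywise, and $G^\#(s)=\overline{G(\bar s)}$.

\subsection{Variables and network model}

There are $n$ nodes, each with a grid-forming device.
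In a frame rotating at the operating frequency $\omega^\circ>0$, the voltages are $V_i=v_ie^{j\theta_i}$, and $u_i=\ln v_i$.
The operating point is marked by $\circ$ and has $v_i^\circ>0$.
Deviations from it are marked by $\delta$, for example $\delta p_i=p_i-p_i^\circ$.
The currents injected into the network are $\imath=Y(s)V$, and
\begin{equation}\label{eq:power}
 q_i+jp_i=j\bar V_i\,\imath_i+q_i^{\rm load}+jp_i^{\rm load}
\end{equation}
with constant loads.
The admittance matrix $Y(s)$ has complex coefficients.
The lossless static network of~\cite{bacic} is $Y(s)=jB$ with $B$ real and symmetric.

Our main example is an \emph{RL network}.
This is a connected simple graph with $n\ge2$ whose lines $e$ have resistance $R_e$ and reactance $X_e>0$, possibly with constant shunt admittances at the nodes.
Unless stated otherwise, $R_e>0$.
We set
\begin{gather*}
 r_e=\omega^\circ R_e/X_e,\qquad \lambda_e=r_e+j\omega^\circ,\\
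 \kappa_e=\arctan(R_e/X_e),\qquad b_e=(R_e^2+X_e^2)^{-1/2}.
\end{gather*}
The line admittance $y_e(s)=(R_e+jX_e+sX_e/\omega^\circ)^{-1}$ then satisfies
\begin{equation}\label{eq:line}
 jy_e(s)=b_ee^{j\kappa_e}\frac{\lambda_e}{s+\lambda_e}.
\end{equation}

\subsection{Device model}

Device $i$ has a frame angle $\varphi_i\in\mathbb R$ and a droop coefficient $\alpha_i\in\mathbb C$.
Its small-signal response is
\begin{align}
 \sigma_i&=e^{-j\varphi_i}(\delta q_i+j\,\delta p_i)+\alpha_i\,\delta u_i,\label{eq:sigma}\\
 \begin{pmatrix}\delta\dot\theta_i\\ \delta\dot u_i\end{pmatrix}
 &=-\tilde D_i(s)\begin{pmatrix}\Im\sigma_i\\ \Re\sigma_i\end{pmatrix},\label{eq:device}
\end{align}
where real and imaginary parts are taken in the time domain.
The model of~\cite{bacic,niehues} has $\varphi_i=0$ and $\alpha_i=1/k_i^q$, with $k_i^q$ the effective droop gain.
A nonzero $\Im\alpha_i$ adds a droop between voltage and rotated active power.

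To close the loop, let $\eta=\delta u+j\,\delta\theta$, so that $\delta V_i=V_i^\circ\eta_i$ and $\delta u=(\eta+\bar\eta)/2$.
Linearizing~\eqref{eq:power} and inserting the result in~\eqref{eq:sigma} gives
\[
 \sigma=W(s)\eta+C\bar\eta,
\]
where
\[
 W_{ik}(s)=je^{-j\varphi_i}\bar V_i^\circ Y_{ik}(s)V_k^\circ+\delta_{ik}\alpha_i/2
\]
and $C=\diag(c_i)$ with $c_i=\sum_kW_{ik}(0)$.
We split each frame angle evenly between rows and columns.
With $\vartheta_i=\theta_i^\circ+\varphi_i/2$ and $Z=\diag(v_i^\circ e^{j\vartheta_i})$, this yields $W(s)=Z^HA(s)Z$, where
\begin{equation}\label{eq:A}
 A_{ik}(s)=je^{-j(\varphi_i+\varphi_k)/2}\,Y_{ik}(s)+\delta_{ik}\frac{\alpha_i}{2(v_i^\circ)^2}.
\end{equation}
The matrix $A$ is complex symmetric whenever $Y$ is, even if the frame angles differ.

Let $x=(\delta\theta,\delta u)$ and introduce the unitary matrix
\[
 T=\frac1{\sqrt2}\begin{pmatrix}jI&I\\-jI&I\end{pmatrix},
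\]
which maps $x$ to $(\eta,\bar\eta)/\sqrt2$.
Then $(\Im\sigma,\Re\sigma)=K(s)x$ with the real-rational matrix
\begin{equation}\label{eq:K}
 K(s)=T^H\begin{pmatrix}W(s)&C\\ \bar C&W^\#(s)\end{pmatrix}T .
\end{equation}
With $\tilde D$ the direct sum of the $\tilde D_i$, the closed loop reads $sx=-\tilde D(s)K(s)x$.

The static stability matrix is $\Xi\coloneqq K(0)$.
For $Y=jB$, $\varphi_i=0$ and $\alpha_i=1/k_i^q$ it is the matrix $\Xi$ of~\cite{bacic}.
It is symmetric whenever $A(0)$ is real and symmetric.
By the definition of $C$, it annihilates the uniform phase shift $(\mathbf 1,0)$, whose orthogonal complement we denote by $\Dp$.

\subsection{Special case: Droop laws}

Conventional droop control, applied to the rotated powers, has $\alpha_i=1/k_i^q$ and~\cite{bacic}
\begin{equation}\label{eq:droop}
 \tilde D_i(s)=\diag\Bigl(\frac{\beta_i^p}{1+s\tau_i^p},\ \frac{k_i^q}{\tau_i^q}\Bigr),
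\end{equation}
with gains $\beta_i^p,k_i^q>0$ and time constants $\tau_i^p\ge0$, $\tau_i^q>0$.

\section{Fundamental Stability Results}\label{sec:main}

\begin{assumptions}[Network and Devices]\label{ass}
\leavevmode
\begin{enumerate}
\item $Y(s)$ is proper, rational and reciprocal, $Y(s)^\top=Y(s)$. The internal dynamics of the network are exponentially stable.
\item Each $\tilde D_i(s)$ is proper and real-rational, with exponentially stable internal dynamics.
\end{enumerate}
\end{assumptions}

Given $d=(d_1,\dots,d_n)$ with $d_i\ge0$, we say that such devices \emph{belong to $\mathcal P(d)$} if each $\Gamma_i=\tilde D_i^{-1}$ exists, has no poles in $\CC$, and satisfies
\begin{equation}\label{eq:class}
 \Herm\Gamma_i(s)\succeq(d_i+\varepsilon)I\qquad\text{on }\CC
\end{equation}
for some $\varepsilon>0$.
The class $\mathcal P(0)$ is precisely the class of transfer functions admitted in~\cite{bacic}.

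\subsection{Counting the modes of the closed loop}

The \emph{modes} of the grid are the eigenvalues of the linearized closed loop, counted with algebraic multiplicity.
Its characteristic polynomial is the product of
\[
 \chi(s)=\det\bigl(sI+\tilde D(s)K(s)\bigr)
\]
and the characteristic polynomials of the internal dynamics.
Under assumptions~\ref{ass}, the modes in $\CC$ are therefore the zeros of $\chi$ in $\CC$.
The phase shift always gives $\chi(0)=0$.
We call the grid \emph{stable} if this mode is simple and is the only one in $\CC$.

We say that \emph{$\Xi$ counts the modes} if $\Xi$ is symmetric and the grid has exactly $\nu(\Xi)$ modes in $\mathbb C_+$, exactly $\dim\ker\Xi$ modes at the origin, and no others on the imaginary axis.
In that case the grid is stable if and only if $\Xi$ is positive definite on $\Dp$.

\begin{lemma}\label{lem:count}
Let $D(s)$ and $K(s)$ be proper rational square matrices with complex coefficients and no poles in $\CC$.
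Let $K_0=K(0)$ be Hermitian and $H(s)=(K_0-K(s))/s$.
Suppose that for every $\omega\in\mathbb R$ at least one of the following holds:
\begin{itemize}
\item[(P)] $\Gamma(j\omega)=D(j\omega)^{-1}$ exists, $\Herm\Gamma(j\omega)\succ0$, and $\Herm[\Gamma(j\omega)-H(j\omega)]\succ0$.
\item[(G)] The spectral radius of $D(j\omega)K(j\omega)$ is less than $|\omega|$.
\end{itemize}
Then $\det(sI+D(s)K(s))$ has exactly $\nu(K_0)$ zeros in $\mathbb C_+$, a zero of order $k=\dim\ker K_0$ at the origin, and no other imaginary zeros.
\end{lemma}

\begin{proof}
At $\omega=0$ condition (G) is impossible, so (P) holds there.
For $t\in[0,1]$ let $\Gamma^{(t)}=(1-t)\Gamma(0)+tI$ and
\begin{align*}
 f_t(z)&=\det\bigl(zI+D(tz)K(tz)\bigr),\\
 g_t(z)&=\det\bigl(zI+(\Gamma^{(t)})^{-1}K_0\bigr).
\end{align*}
The function of interest is $f_1$.
Moreover, $f_0=g_0$, and $g_1(z)=\det(zI+K_0)$ has the asserted zeros.
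Wherever $D(tz)$ is invertible,
\begin{equation}\label{eq:factor}
 zI+D(tz)K(tz)=D(tz)\bigl[zG(z)+K_0\bigr]
\end{equation}
with $G(z)=(1-t)\Gamma(tz)+t[\Gamma(tz)-H(tz)]$.
The matrix in $g_t$ factors in the same way with $G=\Gamma^{(t)}$, and $\Herm\Gamma^{(t)}\succ0$.

First, the zeros in $\CC$ are bounded uniformly in $t$, because $DK$ is bounded on $\CC$ and $(\Gamma^{(t)})^{-1}$ is bounded on $[0,1]$.

Second, there is no zero at $z=jy$ with real $y\ne0$.
If (G) holds at $\omega=ty$, then $f_t(jy)\neq0$ since $|\omega|\le|y|$.
If (P) holds at $ty$, and always for $g_t$, we have $\Herm G\succ0$.
Then, for $x\ne0$,
\begin{equation}\label{eq:imag}
 \Im\,x^H(jyG+K_0)x=y\,x^H(\Herm G)x\ne0,
\end{equation}
so $jyG+K_0$ is nonsingular.

Third, the zero at the origin has order exactly $k$.
Let the columns of $P$ be an orthonormal basis of $\ker K_0$, and let $c\neq0$ be the product of the nonzero eigenvalues of $K_0$.
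In an eigenbasis of $K_0$, a factor $z$ can be taken out of $k$ rows, which gives
\begin{equation}\label{eq:origin}
 \det(zG(z)+K_0)=z^k\bigl[c\det(P^HG(0)P)+O(z)\bigr].
\end{equation}
The matrix $P^HG(0)P$ has a positive definite Hermitian part and is thus nonsingular.

Hence $z^{-k}f_t$ and $z^{-k}g_t$ are analytic near $\CC$, depend continuously on $t$, and do not vanish on the boundary of a fixed large half-disc.
By the argument principle, their number of zeros in $\mathbb C_+$ does not depend on $t$.
\end{proof}

\subsection{The damping threshold}

For real $\omega\ne0$, of either sign, we define the real symmetric \emph{damping matrix}
\begin{equation}\label{eq:Theta}
 \Theta(\omega)=\diag\Bigl(\frac{d_i}{(v_i^\circ)^2}\Bigr)+\frac{\Im A(j\omega)}{\omega}.
\end{equation}
It depends neither on the angles $\theta_i^\circ$ nor on $\Re\alpha_i$.

\begin{theorem}\label{thm:main}
Under assumptions~\ref{ass}, fix the network, the operating point, and the numbers $\varphi_i$, $\alpha_i$ and $d_i\ge0$.
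\begin{enumerate}
\item If $\Theta(\omega)\succeq0$ for all $\omega\ne0$, then $A(0)$ is real, and $\Xi$ counts the modes for every choice of devices in $\mathcal P(d)$.
In particular, each such grid is stable if and only if $\Xi$ is positive definite on $\Dp$.
\item If $\Theta(\omega)$ has a negative eigenvalue for some $\omega\ne0$, then there are devices in $\mathcal P(d)$ for which the grid has a mode in $\mathbb C_+$, as close to $j\omega$ as desired.
They can be taken of the form $\Gamma_i(s)=sM_i+\Gamma_i(0)$ with real symmetric $M_i\succeq0$.
\end{enumerate}
Consequently, the grid is stable for all devices in $\mathcal P(d)$ if and only if $\Theta(\omega)\succeq0$ for all $\omega\neq0$ and $\Xi$ is positive definite on $\Dp$.
\end{theorem}

\begin{proof}
\emph{Part 1.}
As $\omega\to0$, the matrix $\omega\Theta(\omega)$ tends to $\Im A(0)$.
It is positive semi-definite for $\omega>0$ and negative semi-definite for $\omega<0$.
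Hence $\Im A(0)=0$, and $\Xi$ is symmetric.

Let $H(s)=(\Xi-K(s))/s$ and $\omega\ne0$.
Since $\Xi/(j\omega)$ is skew-Hermitian, $-\Herm H(j\omega)=\Herm[K(j\omega)/(j\omega)]$.
The blocks $C$ and $\bar C$ in~\eqref{eq:K} together form a Hermitian matrix, so they do not contribute either.
As $A$ is symmetric, $\Herm[A(j\omega)/(j\omega)]=\Im A(j\omega)/\omega$.
Finally, $W^\#(j\omega)/(j\omega)$ is the conjugate of $W(-j\omega)/(-j\omega)$.
Since $T$ commutes with $\diag(d,d)$, we obtain
\begin{multline*}
 \diag(d,d)-\Herm H(j\omega)\\
 =T^H\begin{pmatrix}Z^H\Theta(\omega)Z&0\\0&\overline{Z^H\Theta(-\omega)Z}\end{pmatrix}T\succeq0 .
\end{multline*}
With~\eqref{eq:class}, this gives $\Herm[\Gamma(j\omega)-H(j\omega)]\succeq\varepsilon I$ for $\omega\ne0$, and by continuity for $\omega=0$.
Thus (P) holds at all frequencies, and lemma~\ref{lem:count} applies.

\emph{Part 2.}
Let $\Theta(\omega)\xi=-\gamma\xi$ with $\gamma>0$ and a real vector $\xi\neq0$, and let $S=\{i:\xi_i\ne0\}$.
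For $i\in S$ set
\[
 w_i(s)=(v_i^\circ)^2\,\frac{(A(s)\xi)_i}{\xi_i}.
\]
Because $\xi$ is real, the $i$th row of the eigenvalue equation reads
\begin{equation}\label{eq:nodewise}
 -\Im w_i(j\omega)/\omega=d_i+\gamma(v_i^\circ)^2>d_i .
\end{equation}
The negative damping supplied by the network thus exceeds $d_i$ at each node of $S$ separately.

Fix real numbers $m_i>|c_i|/\omega^2$.
For $s_0$ near $j\omega$ define
\[
 \rho_i=-m_is_0-\frac{w_i(s_0)}{s_0},\qquad \psi_i=-\frac{\bar c_i}{s_0^2}.
\]
At $s_0=j\omega$ we have $|\psi_i|<m_i$, and $\Re\rho_i>d_i$ by~\eqref{eq:nodewise}.
Both inequalities persist in a neighborhood of $j\omega$, and we fix $s_0\in\mathbb C_+$ in this neighborhood.
With $T_1$ the $2\times2$ version of $T$, define for $i\in S$
\[
 \Gamma_i(s)=T_1^H\left[s\begin{pmatrix}m_i&\bar\psi_i\\ \psi_i&m_i\end{pmatrix}
 +\begin{pmatrix}\rho_i&0\\0&\bar\rho_i\end{pmatrix}\right]T_1 .
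\]
Every matrix $T_1^H\bigl(\begin{smallmatrix}a&\bar b\\ b&\bar a\end{smallmatrix}\bigr)T_1$ is real.
Hence $\Gamma_i(s)=sM_i+\Gamma_i(0)$ has real coefficients, and $M_i$ is symmetric positive definite.
On $\CC$,
\[
 \Herm\Gamma_i(s)=(\Re s)M_i+(\Re\rho_i)I\succeq(\Re\rho_i)I .
\]
So $\tilde D_i=\Gamma_i^{-1}$ is proper and stable, and~\eqref{eq:class} holds.

Now take $\eta=Z^{-1}\xi$ and the complex vector $x=T^H(\eta,0)\neq0$, which vanishes at all nodes outside $S$.
By~\eqref{eq:K}, the two components of $TK(s_0)x$ at a node $i\in S$ are $(w_i(s_0),\bar c_i)\,\eta_i$.
Those of $s_0T_1\Gamma_i(s_0)x_i$ are
\[
 (m_is_0^2+\rho_is_0,\ \psi_is_0^2)\,\eta_i=-(w_i(s_0),\ \bar c_i)\,\eta_i .
\]
Thus $s_0x_i+\tilde D_i(s_0)(K(s_0)x)_i=0$ for $i\in S$.

For $i\notin S$ let $\tilde D_i=tI$.
At $t=0$ the same equation holds trivially at these nodes, so $\chi(s_0)=0$.
The function $\chi$ is not identically zero and depends continuously on $t$.
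By Hurwitz's theorem, it has a zero in $\mathbb C_+$ near $s_0$ for all small $t>0$.
For such $t$, the devices $\Gamma_i=t^{-1}I$ also satisfy~\eqref{eq:class}.

The final statement follows from the two parts, since $\mathcal P(d)$ is not empty.
\end{proof}

For $Y=jB$, $\varphi_i=0$, $\alpha_i=1/k_i^q$ and $d=0$, the matrix $A$ is real and constant, so $\Theta\equiv0$.
Part~1 then reduces to~\cite[Theorem~1]{bacic}.

If more is known about the devices, passivity is needed only at frequencies where the loop gain is large.
The following is lemma~\ref{lem:count} with $D=\tilde D$.

\begin{corollary}\label{cor:mixed}
Under assumptions~\ref{ass}, let $A(0)$ be real, and let $\tilde D$ and $K$ satisfy (P) or (G) at every real $\omega$.
Then $\Xi$ counts the modes.
\end{corollary}

Condition (G) holds automatically for $|\omega|>\sup_{y\in\mathbb R}\|\tilde D(jy)K(jy)\|$.
The corollary therefore places no limit on the relative degree of the devices, in contrast to passivity at all frequencies~\cite{peng}.
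It enlarges the device class of~\cite{bacic} even on lossless static networks.

\subsection{Uniform $R/X$ ratio}

We call a grid \emph{uniform} if its network is an RL network without shunts, all lines have the same $r_e=r$ (hence the same $\lambda$ and $\kappa$), and all devices have $\varphi_i=\kappa$ and real $\alpha_i$.
Let $L$ be the graph Laplacian with weights $b_e$.
By~\eqref{eq:line},
\begin{equation}\label{eq:Auniform}
 A(s)=\frac{\lambda}{s+\lambda}L+\diag\Bigl(\frac{\alpha_i}{2(v_i^\circ)^2}\Bigr).
\end{equation}
A common phase in $Z$ does not affect $W$, so here we take $Z=\diag(V_i^\circ)$.
The matrix $\Xi$ is that of the lossless static grid with susceptances $b_e$.

\begin{corollary}\label{cor:uniform}
For a uniform grid with $r>0$, let
\[
 \Theta_*=\diag\bigl(d_i/(v_i^\circ)^2\bigr)-L/r .
\]
If $\Theta_*\succeq0$, then $\Xi$ counts the modes for all devices in $\mathcal P(d)$.
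Otherwise, some devices in $\mathcal P(d)$ produce a growing oscillation with frequency arbitrarily close to $\omega^\circ$.
\end{corollary}

\begin{proof}
By~\eqref{eq:Auniform},
\[
 \Theta(\omega)=\diag\Bigl(\frac{d_i}{(v_i^\circ)^2}\Bigr)-\frac{r}{r^2+(\omega+\omega^\circ)^2}\,L .
\]
Since $L\succeq0$, we have $\Theta(\omega)\succeq\Theta(-\omega^\circ)=\Theta_*$.
Apply theorem~\ref{thm:main}.
\end{proof}

Stability for the whole class is thus decided by two constant matrices.
The matrix $\Xi$ limits how heavily the lines may be loaded, while $\Theta_*$ limits how strong they may be.

\subsection{Lossless dynamic lines}

The damping required by corollary~\ref{cor:uniform} diverges as $r\to0$.
At $r=0$ the network is only marginally stable, so assumptions~\ref{ass} fail, but the unstable modes can still be counted exactly.

For a uniform grid with $r\ge0$, write $L=NN^\top$ with $N\in\mathbb R^{n\times(n-1)}$ of full column rank.
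Set $\Lambda=\diag(\lambda I,\bar\lambda I)$ and
\[
 U=(U_1\ \ U_2)=T^H\diag\bigl(Z^HN,\ \overline{Z^HN}\bigr).
\]
Then~\eqref{eq:Auniform} gives $K(s)=\Xi-sH(s)$ with
\begin{equation}\label{eq:H}
 H(s)=U(sI+\Lambda)^{-1}U^H .
\end{equation}
This response is realized by $K(s)x=(\Xi-UU^H)x+U\zeta$ with the line states $\dot\zeta=\Lambda(U^Hx-\zeta)$.
The remaining line states are currents around cycles.
They are decoupled from the nodes and only contribute modes at $-\lambda$ and $-\bar\lambda$.
The modes in $\mathbb C_+$ are therefore the zeros in $\mathbb C_+$ of $\hat\chi(s)=\det(sI+\hat D(s)\hat\Xi)$, where
\begin{equation}\label{eq:augmented}
 \hat D=\begin{pmatrix}\tilde D&0\\0&-\Lambda\end{pmatrix},\quad
 \hat\Xi=\begin{pmatrix}\Xi-UU^H&U\\U^H&-I\end{pmatrix}.
\end{equation}
The indefinite matrix $\hat\Xi$ plays the role of a mixed potential in the sense of Brayton and Moser~\cite{brayton}.

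\begin{theorem}\label{thm:lossless}
A uniform grid with $r=0$ and any devices in $\mathcal P(0)$ has exactly $\nu(\Xi)+2(n-1)$ modes in $\mathbb C_+$.
\end{theorem}

\begin{proof}
The Schur complement of the block $-I$ in $\hat\Xi$ is $\Xi$.
Hence $\nu(\hat\Xi)=\nu(\Xi)+2(n-1)$ and $\ker\hat\Xi=\{(x,U^Hx):x\in\ker\Xi\}$.

Keep $\hat\Xi$ fixed and regard $r\in[-1,0]$ as a formal parameter in $\Lambda$.
The matrix $\hat\Gamma=\hat D^{-1}$ has Hermitian part $\diag(\Herm\Gamma,-r|\lambda|^{-2}I)$.
For $r<0$ this is positive definite on $\CC$.
Lemma~\ref{lem:count} with the constant matrix $K=\hat\Xi$ then shows that $\hat\chi$ has $\nu(\hat\Xi)$ zeros in $\mathbb C_+$, a zero of order $\dim\ker\hat\Xi$ at the origin, and no other imaginary zeros.

Now let $r=0$.
Suppose that $(jy\hat\Gamma(jy)+\hat\Xi)(x,\zeta)=0$ with real $y\neq0$.
Taking the imaginary part of the quadratic form as in~\eqref{eq:imag} gives $x=0$.
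The first block row becomes $U\zeta=0$, so $\zeta=0$.
Thus there are no imaginary zeros except at the origin.
Moreover, $\Herm\hat\Gamma(0)$ is still positive definite on $\ker\hat\Xi$, so by~\eqref{eq:origin} the order of the zero at the origin is unchanged.
The zeros in $\CC$ are bounded uniformly for $r\in[-1,0]$.
By the argument principle, their number in $\mathbb C_+$ is the same at $r=0$ as for $r<0$.
\end{proof}

Hence a shuntless lossless grid of the type studied in~\cite{bacic} is never stable if its inductors are treated as dynamic elements.
The static model relies on some resistance being present, and corollary~\ref{cor:uniform} says how much is needed when the devices are aligned with the lines.

\subsection{Nonuniform $R/X$ ratios}

By theorem~\ref{thm:main}, stability for a whole class $\mathcal P(d)$ requires $A(0)$ to be real.
For a line $e=(i,k)$ of an RL network, \eqref{eq:line} and~\eqref{eq:A} give
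\begin{equation}\label{eq:offdiag}
 A_{ik}(0)=-b_e\,e^{j(\kappa_e-(\varphi_i+\varphi_k)/2)} .
\end{equation}
We call the devices \emph{matched} to the network if, for all lines and all nodes,
\begin{align}
 \varphi_i+\varphi_k&=2\kappa_e,\label{eq:match1}\\
 \Im\alpha_i&=-2(v_i^\circ)^2\Re\bigl(e^{-j\varphi_i}Y_{ii}(0)\bigr).\label{eq:match2}
\end{align}
Then $A(0)$ is real and $A_{ik}(0)=-b_e$.
The coefficients $\Re\alpha_i$ and the transfer functions $\tilde D_i$ remain free.

Uniform grids are matched.
More importantly, \emph{every radial RL network admits matched devices}, whatever its $R/X$ ratios and shunts.
One chooses $\varphi_i$ freely at one node, propagates~\eqref{eq:match1} along the tree, and reads off~\eqref{eq:match2}.
On meshed networks, cycles can prevent this.

\begin{corollary}\label{cor:cycle}
Suppose that an RL network has a cycle of consecutive lines $e_1,\dots,e_{2m}$ with $\sum_l(-1)^l\kappa_{e_l}\notin\pi\mathbb Z$.
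Then, for every operating point and all $\varphi_i$, $\alpha_i$ and $d_i$, some devices in $\mathcal P(d)$ produce a mode in $\mathbb C_+$.
\end{corollary}

\begin{proof}
If $A(0)$ were real, \eqref{eq:offdiag} would give $\varphi_i+\varphi_k\equiv2\kappa_e$ modulo $2\pi$ on every line.
The alternating sum of the left-hand sides around the cycle is zero, which contradicts the hypothesis.
So the hypothesis of part~1 of theorem~\ref{thm:main} fails, and part~2 applies.
\end{proof}

\section{Local stability certificates}\label{sec:local}

\subsection{A local damping condition}

The condition on $\Theta$ can be guaranteed node by node, using only the incident lines.

\begin{corollary}\label{cor:local}
Consider an RL network with matched devices in $\mathcal P(d)$, where
\begin{equation}\label{eq:local}
 d_i\ge2(v_i^\circ)^2\sum_{e\ni i}\frac{b_e}{r_e}\qquad\text{for all }i .
\end{equation}
Then $\Xi$ counts the modes, and the grid is stable if and only if $\Xi$ is positive definite on $\Dp$.
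\end{corollary}

\begin{proof}
Let $\xi\in\mathbb R^n$, and for $e=(i,k)$ put $\xi_e=e^{-j\varphi_i/2}\xi_i-e^{-j\varphi_k/2}\xi_k$.
Since $A(0)$ is real, \eqref{eq:line} yields
\[
 \frac{\xi^\top\Im A(j\omega)\,\xi}{\omega}
 =-\Re\sum_e\frac{b_ee^{j\kappa_e}\xi_e^2}{j\omega+\lambda_e}.
\]
We have $|j\omega+\lambda_e|\ge r_e$ and $|\xi_e|^2\le2(\xi_i^2+\xi_k^2)$.
So~\eqref{eq:local} implies $\xi^\top\Theta(\omega)\xi\ge0$, and theorem~\ref{thm:main} applies.
\end{proof}

The bound~\eqref{eq:local} is sharp on every uniform bipartite grid.
If it holds with equality at all nodes, then $\xi^\top\Theta_*\xi=r^{-1}\sum_eb_e(\xi_i+\xi_k)^2$.
This vanishes for the vector with entries $\pm1$ on the two parts of the graph.
Lowering any single $d_i$ therefore gives $\Theta_*$ a negative eigenvalue, and corollary~\ref{cor:uniform} provides destabilizing devices.

\subsection{A local certificate for the static matrix}

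For matched devices, $\Xi$ has the structure found in~\cite{bacic} for lossless grids, with the shifted angles $\vartheta_i$ in place of $\theta_i^\circ$.
We repeat the short calculation behind~\cite[Theorem~2 and Corollary~3]{bacic} and the criterion of~\cite{niehues} in this setting.

For $e=(i,k)$ let $Q_e+jP_e=b_ev_i^\circ v_k^\circ e^{j(\vartheta_i-\vartheta_k)}$, so that $W_{ik}(0)=-(Q_e-jP_e)$.
Assuming $Q_e>0$, define the symmetric matrix $\Upsilon$ by
\[
 u^\top\Upsilon u=\sum_i2(v_i^\circ)^2A_{ii}(0)u_i^2
 -\sum_e\frac{b_ev_i^\circ v_k^\circ(u_i+u_k)^2}{\cos(\vartheta_i-\vartheta_k)} .
\]

\begin{corollary}\label{cor:static}
In the setting of corollary~\ref{cor:local}, let $\cos(\vartheta_i-\vartheta_k)>0$ on all lines.
If $\Upsilon\succ0$, the grid is stable.
On a radial network the converse also holds.
A sufficient condition for $\Upsilon\succ0$ is that, at every node $i$,
\[
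 v_i^\circ A_{ii}(0)>\sum_{e=(i,k)}\frac{b_ev_k^\circ}{\cos(\vartheta_i-\vartheta_k)} .
\]
\end{corollary}

\begin{proof}
For real $x=(\theta,u)$ and $\eta=u+j\theta$, we have $x^\top\Xi x=\Re[\eta^H(W(0)\eta+C\bar\eta)]$.
The entry $W_{ii}(0)$ contributes $2W_{ii}(0)u_i^2$, and each line contributes $\Re[W_{ik}(0)(\bar\eta_i+\eta_k)^2]$.
Completing the square gives
\[
 x^\top\Xi x=u^\top\Upsilon u+\sum_eQ_e\Bigl(\theta_i-\theta_k+\frac{P_e}{Q_e}(u_i+u_k)\Bigr)^2 .
\]
If $\Upsilon\succ0$, this is positive unless $u=0$ and $\theta$ is constant.
On a tree, for every $u$ one can choose $\theta\perp\mathbf 1$ so that all squares vanish, which gives the converse.
The last claim follows from $(u_i+u_k)^2\le2(u_i^2+u_k^2)$.
\end{proof}

\section{Applications and Examples}\label{sec:examples}

\subsection{Droop-controlled grids}

The devices constructed in theorem~\ref{thm:main} couple the phase and amplitude channels, and~\eqref{eq:class} uses one bound for both channels.
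For the decoupled droop law we can use the two gains separately.
The resulting threshold is asymptotically attained by the droop law itself.

\begin{corollary}\label{cor:droop}
Consider a uniform grid with $r>0$ and the devices~\eqref{eq:droop}.
Let $\mu$ be the largest eigenvalue of $\diag(h_i)L$, where
\[
 h_i=\tfrac12(v_i^\circ)^2\bigl(\beta_i^p+k_i^q/\tau_i^q\bigr).
\]
\begin{enumerate}
\item If $(1+\sin^2\kappa)\,\mu\le r$, then $\Xi$ counts the modes, for all $\tau_i^p\ge0$.
\item Let $\mu>r$ and $\tau_i^p=0$.
Multiply $r$, $\beta_i^p$ and $1/\tau_i^q$ by a common factor $t$, keeping the grid uniform and $b_e$, $k_i^q$ and $V_i^\circ$ fixed.
Then the grid has a mode in $\mathbb C_+$ for all small $t>0$.
\end{enumerate}
\end{corollary}

The scaling in part~2 preserves $\mu/r$ and sends $\kappa$ to zero, so the two bounds meet in the limit.

\begin{proof}
Let $D_0=\tilde D(0)$.
Then $\Herm\Gamma(j\omega)=D_0^{-1}$, and
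\[
 U_1^HD_0U_1=U_2^HD_0U_2=N^\top\diag(h_i)N .
\]
The largest eigenvalue of this matrix is $\mu$, so $U_lU_l^H\preceq\mu D_0^{-1}$ for $l=1,2$.
By~\eqref{eq:H}, $\Herm H(j\omega)=a_+U_1U_1^H+a_-U_2U_2^H$ with $a_\pm=r/(r^2+(\omega\pm\omega^\circ)^2)$.
The larger of $a_\pm$ is at most $1/r$, with equality only for $|\omega|=\omega^\circ$.
The smaller is at most $r/|\lambda|^2=\sin^2\kappa/r$, with equality only for $\omega=0$.
The hypothesis of part~1 thus gives $(a_++a_-)\mu<1$.
So (P) holds for all $\omega$, and corollary~\ref{cor:mixed} applies.

For part~2, insert $\tilde D=tD_0$, $\lambda=tr+j\omega^\circ$ and $s=-j\omega^\circ+tz$ in $sI+\hat D\hat\Xi$, and divide the block column belonging to $U_1$ by $t$.
As $t\to0$, the matrix converges, locally uniformly in $z$, to
\[
 \begin{pmatrix}
 -j\omega^\circ I&D_0U_1&0\\
 -j\omega^\circ U_1^H&(z+r)I&0\\
 j\omega^\circ U_2^H&0&-2j\omega^\circ I
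 \end{pmatrix}.
\]
Its determinant is a nonzero multiple of $\det((z+r)I-U_1^HD_0U_1)$, which vanishes at $z=\mu-r>0$.
By Hurwitz's theorem, $\hat\chi$ has a zero with $\Re s=t\Re z>0$ for all small $t>0$.
\end{proof}

\subsection{Two inverters}

Take a uniform grid of two identical droop inverters with $v^\circ=1$ and one line with $b=5$ and $R/X=0.1$, at $50$\,Hz.
Then $r=10\pi\,\mathrm s^{-1}$ and $\mu=5(\beta^p+k^q/\tau^q)$.
Part~1 of corollary~\ref{cor:droop} applies whenever $\beta^p+k^q/\tau^q\le6.2\,\mathrm s^{-1}$.
This includes a $1\%$ frequency droop, $\beta^p=\pi\,\mathrm s^{-1}$, with $k^q=0.05$ and $\tau^q=20$\,ms.

Let $\Delta=\theta_1^\circ-\theta_2^\circ$.
The phase block of $\Xi$ shows that $\cos\Delta>0$ is necessary for stability.
In that case $\Upsilon\succ0$ reads $1/k^q+2b>2b/\cos\Delta$.
With the values above, the grid including its line dynamics is therefore stable if and only if $\cos\Delta>1/3$, for every $\tau^p\ge0$.
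This is the boundary that~\cite{bacic} obtains for the static lossless model.

\subsection{A feeder with two line types}

Consider a shuntless path $1$--$2$--$3$ with $v_i^\circ=1$, $b_e=1$, and loss angles $\kappa_{12}=10^\circ$ and $\kappa_{23}=40^\circ$.
The two $R/X$ ratios are about $0.18$ and $0.84$.
By~\eqref{eq:offdiag}, no common frame angle makes $A(0)$ real.
The matching conditions are met by
\[
 \varphi=(-5^\circ,\,25^\circ,\,55^\circ),\qquad
 \Im\alpha=2\sin(15^\circ)\,(-1,0,1).
\]
For such devices satisfying~\eqref{eq:local}, and operating angles that differ by less than $75^\circ$ across each line, corollary~\ref{cor:static} reduces stability exactly to the definiteness of the $3\times3$ matrix $\Upsilon$.

\section{Conclusion}

On reciprocal, internally stable networks with proper rational admittance, the static criterion of~\cite{bacic} remains necessary and sufficient for all passive devices with prescribed damping bounds as long as the damping matrix is positive semi-definite.
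When it is not, some of these devices destabilize the grid.
With matched droop laws and enough damping, this yields exact criteria with full line dynamics for meshed grids with a uniform $R/X$ ratio and for radial grids with arbitrary positive ratios.
We do not obtain an exact criterion for a given set of unmatched devices.
Corollary~\ref{cor:cycle} shows that, on general meshed lossy grids, a stability guarantee must use more about the devices than passivity and a lower bound on their damping.

\end{document}
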